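# Deterministic Feature Selection for $k$-means Clustering with as Few as $k-1$ Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the $k$-means problem can be solved on $r$ selected and rescaled features. For every $r\ge k-1$ we give a deterministic polynomial-time selection that loses a factor $O(r/(r-k+2))$. For $r$ close to $k$, the best previous factor was $O(r^2/(r-k)^2)$, and it required $r>k$. In particular, $k-1$ features give a factor $O(k)$. This factor is optimal, and $k-2$ features give no finite factor. We also prove that a factor $1+\epsilon$ requires $\Omega(k/\epsilon^2)$ features, which matches the known upper bound. The algorithm rests on a structural result about the large coordinates of the differences among $k$ points.

## 1 Introduction

Feature selection replaces a high-dimensional dataset by a few of its own coordinates, which keep their meaning and are cheaper to store and to measure. For $k$-means clustering, one wants every good partition of the reduced data to be a good partition of the original data. This paper concerns the tradeoff between the number $r$ of features and the factor lost.

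Boutsidis and Magdon-Ismail [BM13] gave the first deterministic guarantee. Given a $k$-partition and any $r>k$, they select $r$ features on which every $\gamma$-approximate clustering costs at most
$$1+\frac{4\gamma}{(1-\sqrt{k/r})^2}=\Theta\left(\frac{\gamma r^2}{(r-k)^2}\right)\tag{1}$$
times as much as the given partition. Cohen, Elder, Musco, Musco and Persu [CEM+15] later obtained the factor $(1+\epsilon)\gamma$ from $O(k/\epsilon^2)$ features, with no input partition. Their result applies once $r$ exceeds a sufficiently large multiple of $k$. For $r$ near $k$, the bound (1) has, to our knowledge, remained the best available. We prove the following.

* **Supervised feature selection (Theorem 1).** The factor (1) can be replaced by $O(\gamma r/(r-k+2))$, for every $r\ge k-1$. With $k+1$ features this lowers $O(\gamma k^2)$ to $O(\gamma k)$. With $(1+\epsilon)k$ features it lowers $O(\gamma/\epsilon^2)$ to $O(\gamma/\epsilon)$. Neither [BM13] nor [CEM+15] covers $r\le k$.
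* **Unsupervised feature selection (Theorem 2).** The same factor is attainable against the optimal partition, deterministically and without an input partition.
* **Lower bounds (Theorem 3).** At least $k-1$ features are needed, and the factor $O(\gamma k)$ is optimal for $r=k+O(1)$. For every $r\ge k-1$, a factor $1+\Omega(\sqrt{k/r})$ is unavoidable. Hence the number of features in [CEM+15] is optimal for $k$-means.

The square in (1) comes from bounding a smallest singular value, that is, from protecting every vector of a $k$-dimensional subspace. We protect only the differences between $k$ centroids. Our main structural result (Lemma 9) shows that, at a fixed accuracy, $O(k)$ small sets describe the large coordinates of all these differences. We use those sets to give each feature a priority, and then choose the features by a determinant search that respects the priorities.

### 1.1 Background

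Let $\mathcal P=\{p_1,\dots,p_m\}$ be points in $\mathbb R^n$, with repetitions allowed, and let $2\le k\le m$. A $k$-partition $\mathcal S=\{S_1,\dots,S_k\}$ divides the points into $k$ nonempty clusters. If their centroids are $\mu_1,\dots,\mu_k$, its cost is
$$\mathcal F(\mathcal S)=\sum_{a=1}^k\sum_{i\in S_a}\|p_i-\mu_a\|^2 ,$$
where $\|\cdot\|$ is the Euclidean norm. The least cost is $\mathcal F_{opt}$.

A *selection of $r$ features* is a vector $w\in\mathbb R^n_{\ge0}$ with at most $r$ nonzero entries. It multiplies feature $j$ by $\sqrt{w_j}$; such rescaling is also allowed in [BM13, CEM+15]. We write $\|x\|_w^2=\sum_jw_jx_j^2$, and $\mathcal F_w(\mathcal S)$ for the cost measured by $\|\cdot\|_w$.

**Definition.** For $\gamma\ge1$, a $k$-partition $\mathcal S_{out}$ is a *$\gamma$-approximation for $w$* if $\mathcal F_w(\mathcal S_{out})\le\gamma\mathcal F_w(\mathcal S)$ for every $k$-partition $\mathcal S$.

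We write $[N]=\{1,\dots,N\}$. Running times count operations on real numbers.

## 2 Statement of our main results

### 2.1 Supervised Feature Selection

In the supervised problem a partition is supplied, and the selected features must lead to partitions of comparable cost.

**Theorem 1.** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Given $\mathcal P$, a $k$-partition $\mathcal S_{in}$ and an integer $r\ge k-1$, the algorithm finds in time $O(mn+nk^3)+\mathrm{poly}(k)$ a selection $w$ of $r$ features such that every $\gamma$-approximation $\mathcal S_{out}$ for $w$ satisfies*
$$\mathcal F(\mathcal S_{out})\le C\gamma\,\frac{r}{r-k+2}\,\mathcal F(\mathcal S_{in}).$$

For $r>k$, the dependence on $r$ and $k$ is the square root of that in (1), up to a constant.

### 2.2 Unsupervised Feature Selection

**Theorem 2.** *There are an absolute constant $C'$ and a deterministic polynomial-time algorithm that, given $\mathcal P$, $k$ and $r\ge k-1$, finds a selection $w$ of $r$ features such that every $\gamma$-approximation $\mathcal S_{out}$ for $w$ satisfies*
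$$\mathcal F(\mathcal S_{out})\le\gamma\left(1+C'\frac{\sqrt{kr}}{r-k+2}\right)\mathcal F_{opt}.$$

When $r$ exceeds a large multiple of $k$, this is the result of [CEM+15]. The improvement is for smaller $r$ and comes from Theorem 1.

### 2.3 Lower Bounds

Let $\alpha_\gamma(k,r)$ be the infimum of the numbers $\alpha$ such that every dataset has a selection of $r$ features all of whose $\gamma$-approximations cost at most $\alpha\mathcal F_{opt}$. A lower bound on $\alpha_\gamma$ applies even to an algorithm that has unlimited time and knows an optimal partition.

**Theorem 3.** *Let $k\ge2$ and $\gamma\ge1$.*

1. *If $r\le k-2$, then $\alpha_\gamma(k,r)=\infty$.*
2. *If $k-1\le r\le 2k-3$, then $\alpha_\gamma(k,r)\ge\dfrac{\gamma k}{8(r-k+2)^2}$.*
3. *If $r\ge k-1$, then $\alpha_1(k,r)\ge1+\dfrac1{22}\sqrt{k/r}$.*

Theorems 2 and 3 together determine the tradeoff at both ends.

**Corollary 4.** *For each fixed integer $t\ge-1$, $\alpha_\gamma(k,k+t)=\Theta(\gamma k)$ as $k\to\infty$. For all $r\ge2k$, $\alpha_1(k,r)=1+\Theta(\sqrt{k/r})$.*

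### 2.4 Discussion

When $r-k$ tends to infinity but is $o(k)$, our upper bound improves (1) by an unbounded factor, but it does not match our lower bound. We leave the exact order in that range open. The constant $C$ given by our proof is large, so the comparison with (1) is asymptotic.

## 3 Preliminaries

### 3.1 Matrix Form of the $k$-means Cost

Let $A\in\mathbb R^{m\times n}$ have rows $p_i^T$, and let $D_w=\mathrm{diag}(\sqrt{w_j})$. For a partition $\mathcal S$, let $X_{ia}=|S_a|^{-1/2}$ if $i\in S_a$, and $X_{ia}=0$ otherwise. Then $I-XX^T$ is an orthogonal projection, and
$$\mathcal F_w(\mathcal S)=\|(I-XX^T)AD_w\|_F^2=\sum_{a=1}^k\frac1{2|S_a|}\sum_{i,i'\in S_a}\|p_i-p_{i'}\|_w^2.\tag{2}$$

### 3.2 Sparsification and Sampling

We quote two results. The first is the dual-set form, due to Boutsidis, Drineas and Magdon-Ismail, of the sparsification theorem of [BSS12].

**Lemma 5** ([BDM14, Lemma 3.6]). *Let $Z\subseteq\mathbb R^n$ be a subspace of dimension at most $k$, given by an orthonormal basis, and let $c\in\mathbb R^n_{\ge0}$. In deterministic time $O(nk^3)$ one can find a selection $w$ of $4k$ features such that $\|x\|_w\ge\|x\|$ for all $x\in Z$, and $\sum_jw_jc_j\le4\sum_jc_j$.*

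This is the cited lemma with $4k$ columns and the weights multiplied by $4$. If $n\le4k$, unit weights suffice.

**Lemma 6** ([CEM+15, Theorem 15 and Lemma 3]). *There is an absolute constant $C_0$ such that, for $0<\epsilon<1$, one can find in deterministic polynomial time a selection of at most $C_0k/\epsilon^2$ features all of whose $\gamma$-approximations cost at most $(1+\epsilon)\gamma\mathcal F_{opt}$.*

The next lemma is a routine use of alteration and conditional expectations [AS16].

**Lemma 7.** *Given a family $\mathcal T$ of subsets of $[N]$ and $0<\rho\le1$, one can find in deterministic polynomial time a set $H\subseteq[N]$ with $|H\cap T|\ge\rho|T|/2$ for all $T\in\mathcal T$ and*
$$|H|\le\rho N+\sum_{T\in\mathcal T}|T|\,e^{-\rho|T|/8}.$$

*Proof.* For $G\subseteq[N]$ put $\Psi(G)=|G|+\sum_T|T|\,2^{\lfloor\rho|T|/2\rfloor-|G\cap T|}$. If $G$ contains each element independently with probability $\rho$, then
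$$\mathbb E\,2^{-|G\cap T|}=(1-\rho/2)^{|T|}\le e^{-\rho|T|/2}.$$
Since $(1-\ln2)/2>1/8$, the mean of $\Psi(G)$ is at most the stated bound.

Decide the elements one at a time, never increasing the conditional mean of $\Psi$, which is an explicit sum of products. To the resulting set $G$ add every $T$ with $|G\cap T|<\rho|T|/2$. Each such $T$ contributes at least $|T|$ to $\Psi(G)$, so the final set has size at most $\Psi(G)$. ∎

## 4 Structural bounds for feature selection

### 4.1 From Centroid Distances to Clustering Error

A selection needs only two properties. The argument below separates the data into centroids and residuals, as in the analysis of random projections in [CEM+15, Section 9].

**Lemma 8.** *Let $\mu_1,\dots,\mu_k$ be the centroids of $\mathcal S_{in}$, and let $\beta\ge1$. Suppose that*
$$\|\mu_a-\mu_b\|_w\ge\|\mu_a-\mu_b\|\ \text{ for all }a,b,\qquad\mathcal F_w(\mathcal S_{in})\le\beta\,\mathcal F(\mathcal S_{in}).$$
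*Then every $\gamma$-approximation $\mathcal S_{out}$ for $w$ has $\mathcal F(\mathcal S_{out})\le9\gamma\beta\,\mathcal F(\mathcal S_{in})$.*

*Proof.* Let $M=X_{in}X_{in}^TA$, $E=A-M$ and $Y=I-X_{out}X_{out}^T$. Every row of $M$ is a centroid. Applying (2) to the rows of $M$ therefore gives $\|YM\|_F\le\|YMD_w\|_F$. Hence
$$\|YA\|_F\le\|YMD_w\|_F+\|E\|_F\le\|YAD_w\|_F+\|ED_w\|_F+\|E\|_F.$$
By hypothesis, $\|YAD_w\|_F^2\le\gamma\|ED_w\|_F^2\le\gamma\beta\|E\|_F^2$. So each of the three terms is at most $\sqrt{\gamma\beta}\,\|E\|_F$. ∎

### 4.2 The Large Coordinates of Pairwise Differences

Fix points $\nu_1,\dots,\nu_k\in\mathbb R^N$. A *difference* is a nonzero vector $\nu_a-\nu_b$. For $x\ne0$ let
$$B_\delta(x)=\{j:|x_j|\ge\delta\|x\|\},$$
and let $B_\delta(0)=\emptyset$. Always $|B_\delta(x)|\le\delta^{-2}$.

The differences may have quadratically many distinct sets $B_\delta(x)$. The next lemma replaces these sets by a family whose size is linear in $k$. Its landmarks form a density net in the sense of Chan, Dinitz and Gupta [CDG06]. Treating near pairs individually and far pairs through landmarks is an idea of Thorup and Zwick [TZ05].

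**Lemma 9.** *Let $1/\delta$ be a positive integer. In deterministic polynomial time one can find a set $\mathcal E\subseteq[N]$ with $|\mathcal E|\le1856\,\delta^3k$, and a family $\mathcal T$ of at most $258\,\delta^{-7}k$ subsets of $[N]$, each of size at most $\delta^{-2}$, with the following property. If $x$ is a difference and $B_\delta(x)$ is nonempty and disjoint from $\mathcal E$, then some $T\in\mathcal T$ satisfies*
$$T\subseteq B_{\delta/8}(x),\qquad|T|\ge|B_\delta(x)|/2.$$

*Proof.* Put $\lambda=\delta^{-5}$. If $k\le\lambda$, take $\mathcal E=\emptyset$ and let $\mathcal T$ consist of the at most $k\lambda$ sets $B_\delta(x)$. Assume from now on that $k>\lambda$.

*Landmarks.* Let $\Gamma_a$ be the indices of the $\lambda$ points nearest to $\nu_a$, with ties broken arbitrarily. Let $R_a$ be the largest distance from $\nu_a$ to one of these points. Scan the indices in nondecreasing order of $R_a$, and declare $a$ a landmark if $\Gamma_a$ is disjoint from $\Gamma_b$ for all earlier landmarks $b$. There are at most $k/\lambda$ landmarks.

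If $a$ is not a landmark, then $\Gamma_a$ meets $\Gamma_b$ for a landmark $b$ with $R_b\le R_a$. So every $a$ has a landmark $\pi(a)$ such that
$$y_a:=\nu_a-\nu_{\pi(a)}\quad\text{satisfies}\quad\|y_a\|\le2R_a.$$

*The set $\mathcal E$.* Let $Z$ be the span of the landmark points, and let $\Pi$ be the orthogonal projection onto $Z$. Put $\mathcal E_1=\{j:\|\Pi e_j\|\ge\delta/40\}$. Since $\sum_j\|\Pi e_j\|^2=\dim Z\le k/\lambda$, we have $|\mathcal E_1|\le1600\,\delta^3k$. Also
$$|z_j|\le\delta\|z\|/40\qquad(z\in Z,\ j\notin\mathcal E_1).\tag{3}$$
Put $Q_a=B_{\delta/16}(y_a)$, so that $|Q_a|\le256\,\delta^{-2}$. Let $\mathcal E_2$ be the set of coordinates lying in more than $\lambda$ of the sets $Q_a$. Then $|\mathcal E_2|\le256\,\delta^3k$. Take $\mathcal E=\mathcal E_1\cup\mathcal E_2$.

*The family $\mathcal T$.* Call $\{a,b\}$ *special* if $b\in\Gamma_a$, or $a\in\Gamma_b$, or $Q_a\cap Q_b\not\subseteq\mathcal E$. There are at most $k\lambda+256\,\delta^{-2}k\lambda$ special pairs. Put $B_\delta(\nu_a-\nu_b)$ into $\mathcal T$ for each of them.

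In addition, for each $a$ and each $1\le s\le\min\{\delta^{-2},N-|\mathcal E|\}$, put into $\mathcal T$ the set $T_{a,s}$ of the $s$ coordinates $j\notin\mathcal E$ with the largest values of $|y_{aj}|$. Altogether $\mathcal T$ has at most $258\,\delta^{-7}k$ members.

*Verification.* Let $x=\nu_a-\nu_b$ be as in the statement, and scale all the points so that $\|x\|=1$. If $\{a,b\}$ is special, take $T=B_\delta(x)$. Otherwise $R_a,R_b\le1$, and so
$$x=y_a-y_b+z,\qquad\|y_a\|,\|y_b\|\le2,\qquad z\in Z,\quad\|z\|\le5.$$
By (3), $|z_j|\le\delta/8$ for $j\notin\mathcal E$. Thus each $j\in B_\delta(x)$ has $|y_{aj}|\ge7\delta/16$ or $|y_{bj}|\ge7\delta/16$. Exchanging $a$ and $b$ if necessary, the first alternative holds for at least $s=\lceil|B_\delta(x)|/2\rceil$ coordinates outside $\mathcal E$.

Consequently every $j\in T_{a,s}$ has $|y_{aj}|\ge7\delta/16$, and in particular lies in $Q_a\setminus\mathcal E$. Because the pair is not special, $j\notin Q_b$, which gives $|y_{bj}|\le\delta/8$. Therefore
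$$|x_j|\ge\frac{7\delta}{16}-\frac\delta8-\frac\delta8\ge\frac\delta8,$$
and $T=T_{a,s}$ has both required properties. ∎

### 4.3 Priorities for the Features

We now apply Lemma 9 at every dyadic accuracy. Each difference will be detected either by one coordinate of high enough priority $u_j$, or by a small common set $H$.

**Lemma 10.** *Let $N\le8k$ and $q\ge1$. In deterministic time $\mathrm{poly}(k)$ one can find numbers $u_1,\dots,u_N\ge1$, a set $H\subseteq[N]$ and a number $h>0$ with*
$$\sum_ju_j=O(k),\qquad\sum_ju_j^2=O(k+k^2/q),\qquad|H|\le q/2,\qquad h|H|=O(k),$$
*such that every difference $x$ satisfies*
$$\max_ju_j|x_j|\ge\|x\|\qquad\text{or}\qquad h\sum_{j\in H}x_j^2\ge\|x\|^2.\tag{4}$$
*The implied constants are absolute.*

*Proof.* Condition (4) and the sets $B_\delta(x)$ do not change when $x$ is scaled, so we normalize each difference to have $\|x\|=1$.

*Rich levels.* For $\ell\ge1$ put $b_\ell(x)=|B_{2^{-\ell}}(x)|$. Call $\ell$ *rich* for $x$ if $b_\ell(x)\ge3^\ell/18$. A rich level is at most $\Lambda=\lfloor\log_3(18N)\rfloor$.

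Summing a geometric series shows that
$$x_j^2\le3\sum_{\ell\ge1:\ |x_j|\ge2^{-\ell}}4^{-\ell}.$$
Hence $\sum_\ell4^{-\ell}b_\ell(x)\ge1/3$. The levels that are not rich contribute at most $\frac1{18}\sum_{\ell\ge1}(3/4)^\ell=1/6$, so
$$\sum_{\ell\text{ rich}}4^{-\ell}b_\ell(x)\ge\frac16.\tag{5}$$

*Samples.* For $1\le\ell\le\Lambda$, let $\mathcal E^{(\ell)}$ and $\mathcal T^{(\ell)}$ be given by Lemma 9 with $\delta=2^{-\ell}$. Discard from $\mathcal T^{(\ell)}$ the sets with fewer than $3^\ell/36$ elements. Put $\kappa=50000$. We claim that for every $i\ge1$ we can find $H_i\subseteq[N]$ with
$$|H_i|\le\kappa k(2/5)^i,\qquad|H_i\cap T|\ge(2/5)^i|T|/2\quad(T\in\mathcal T^{(\ell)},\ i\le\ell\le\Lambda).\tag{6}$$

Let $\rho=6000(2/5)^i$. If $\rho\ge1$, take $H_i=[N]$. Otherwise apply Lemma 7 to $\bigcup_{\ell\ge i}\mathcal T^{(\ell)}$. For $T\in\mathcal T^{(\ell)}$ with $\ell\ge i$ we have
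$$\rho|T|/8\ge\tfrac{6000}{288}(6/5)^\ell\ge10\ell.$$
Since $2^9e^{-10}<1/40$, it follows that
$$|H_i|\le48000\,k(2/5)^i+258\,k\sum_{\ell\ge i}2^{7\ell}4^\ell e^{-10\ell}\le\kappa k(2/5)^i,$$
which proves (6).

*The output.* Let $L$ be the least positive integer with $\kappa k(2/5)^L\le q/2$. Then $(5/2)^L=O(1+k/q)$. Set
$$H=H_L,\qquad h=2048\,(5/2)^L.$$
The bounds on $|H|$ and $h|H|$ follow from (6).

Let $u_j$ be the largest of the following numbers: $1$; each $2^\ell$ with $j\in\mathcal E^{(\ell)}$; and each $2^{i+3}$ with $i<L$ and $j\in H_i$. Then
$$\sum_ju_j\le8k+1856\,k\sum_{\ell\ge1}4^{-\ell}+8\kappa k\sum_{i\ge1}(4/5)^i=O(k),$$
$$\sum_ju_j^2\le8k+1856\,k\sum_{\ell\ge1}2^{-\ell}+64\kappa k\sum_{1\le i<L}(8/5)^i=O\big(k(5/2)^L\big)=O(k+k^2/q).$$
Both $\Lambda$ and $L$ are $O(\log k)$, so the construction takes time $\mathrm{poly}(k)$.

*Verification of (4).* If $B_{2^{-\ell}}(x)$ meets $\mathcal E^{(\ell)}$ for some $\ell\le\Lambda$, the first alternative holds. Otherwise Lemma 9 gives, for each rich $\ell$, a set
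$$T_\ell\subseteq B_{2^{-\ell-3}}(x),\qquad|T_\ell|\ge b_\ell(x)/2\ge3^\ell/36.$$
This set was not discarded from $\mathcal T^{(\ell)}$. If some rich $\ell$ is smaller than $L$, then $H_\ell$ meets $T_\ell$ by (6), and again the first alternative holds.

Suppose finally that all rich levels are at least $L$. For each $j$, the sum of $4^{-\ell}$ over the levels with $|x_j|\ge2^{-\ell-3}$ is at most $\frac43\cdot64x_j^2$. Using (6) and then (5),
$$\frac{256}3\sum_{j\in H}x_j^2\ \ge\sum_{\ell\text{ rich}}4^{-\ell}|H\cap T_\ell|\ \ge\ \frac{(2/5)^L}4\sum_{\ell\text{ rich}}4^{-\ell}b_\ell(x)\ \ge\ \frac{(2/5)^L}{24}.$$
This is the second alternative. ∎

### 4.4 Selecting Features by a Penalized Determinant

The last tool preserves all the quantities $u_j|x_j|$ while keeping barely more coordinates than the dimension. It adapts the determinant local search used for optimal design [MSTX19] and for volumetric spanners [BMV23]. Here the size of the chosen set may vary, and each coordinate carries its own penalty.

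**Lemma 11.** *Let $Z\subseteq\mathbb R^N$ be a subspace of dimension $d\ge1$. Let $u_1,\dots,u_N\ge1$, $U=\sum_ju_j$ and $s>0$. In deterministic time polynomial in $N$ and $\log(2+U/s)$ one can find $\theta\in\mathbb R^N_{\ge0}$, with fewer than $d+s$ nonzero entries, such that*
$$\|x\|_\theta\ge\max_ju_j|x_j|\quad\text{for all }x\in Z,\qquad\sum_j\theta_j\le\sum_ju_j^2+\frac{2U^2}s.$$

*Proof.* Let the columns of $V\in\mathbb R^{N\times d}$ be an orthonormal basis of $Z$, and let $v_j^T$ be the rows of $V$. Define
$$K_j=\frac U{su_j},\qquad a_j=(1+2K_j)u_j^2,$$
and, for $J\subseteq[N]$,
$$W(J)=\sum_{j\in J}a_jv_jv_j^T,\qquad\Phi(J)=\frac{\det W(J)}{\prod_{j\in J}(1+K_j)}.$$
Write $\tau_j=a_jv_j^TW(J)^{-1}v_j$. Start from $J=[N]$, and make either of the following moves for as long as one is available.

* Insert some $j\notin J$ with $\tau_j>1+2K_j$.
* Delete some $j\in J$ with $(1-\tau_j)(1+K_j)>1$.

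By the matrix determinant lemma, an insertion multiplies $\Phi$ by $(1+\tau_j)/(1+K_j)>2$, and a deletion multiplies it by $(1-\tau_j)(1+K_j)>1$. In particular, $W(J)$ stays invertible. Since $\Phi(J)\le\det W([N])$ for every $J$, the number of insertions is at most
$$\sum_j\log_2(1+K_j)\le N\log_2(1+U/s).$$
The number of deletions exceeds the number of insertions by at most $N$. This proves the time bound.

For the final $J$, set $\theta_j=a_j$ on $J$ and $\theta_j=0$ elsewhere. The bound on $\sum_j\theta_j$ holds because $\sum_ja_j=\sum_ju_j^2+2U^2/s$. Taking a trace gives $\sum_{j\in J}\tau_j=d$. As no deletion is available,
$$|J|-d=\sum_{j\in J}(1-\tau_j)\le\sum_{j\in J}\frac1{1+K_j}<\sum_{j=1}^N\frac1{K_j}=s.$$

Finally, $\tau_j\le1+2K_j$ for every $j$. Outside $J$ this holds because no insertion is available, and inside $J$ it holds because $\tau_j\le1$. For $x=V\xi$, the Cauchy–Schwarz inequality now gives
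$$x_j^2=(v_j^T\xi)^2\le\big(v_j^TW(J)^{-1}v_j\big)\big(\xi^TW(J)\xi\big)=\frac{\tau_j}{a_j}\|x\|_\theta^2\le\frac{\|x\|_\theta^2}{u_j^2}.\qquad∎$$

## 5 Proofs of Main Theorems

### 5.1 Proof of Theorem 1

> **Algorithm 1: Supervised Feature Selection**
>
> **Input:** points $\mathcal P$, a $k$-partition $\mathcal S_{in}$, and $r\ge k-1$.
> **Output:** a selection $w$ of $r$ features.
>
> 1. Compute the centroids $\mu_a$ and the feature costs $c_j=\sum_a\sum_{i\in S_a}(p_{ij}-\mu_{aj})^2$. If all centroids coincide, return $w=0$. If all $c_j$ vanish, replace each by $1$. Scale $c$ so that $\sum_jc_j=k$.
> 2. Apply Lemma 5 to $c$ and the span of the vectors $\mu_a-\mu_b$, obtaining $w^0$.
> 3. Replace each feature $j$ with $w^0_j>0$ by $n_j=\max\{1,\lceil w_j^0c_j\rceil\}$ copies. Let $N$ be the total number of copies. Let $\nu_a\in\mathbb R^N$ have the entry $\mu_{aj}\sqrt{w_j^0/n_j}$ at each copy of $j$.
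> 4. Apply Lemma 10 to $\nu_1,\dots,\nu_k$ with $q=r-k+2$, obtaining $u$, $H$ and $h$.
> 5. Apply Lemma 11 to $u$ and the span of the vectors $\nu_a-\nu_b$, with $s=q/2$. Add $h$ to the entries indexed by $H$, and call the result $\theta$.
> 6. Return $w_j=(w_j^0/n_j)\sum_{t\text{ a copy of }j}\theta_t$ for the copied features, and $w_j=0$ for the others.

If all centroids coincide, Lemma 8 applies to $w=0$ with $\beta=1$. Assume they do not. Step 3 produces $N\le4k+\sum_jw_j^0c_j\le8k$ copies, as Lemma 10 requires.

*Number of features.* The span in step 5 has dimension at most $k-1$. So $\theta$ has fewer than $(k-1)+q/2+q/2=r+1$ nonzero entries. Hence $w$ has at most $r$.

*Centroid distances.* Every difference $x=\nu_a-\nu_b$ has $\|x\|_\theta\ge\|x\|$. This follows from Lemma 11 in the first case of (4), and from the weight placed on $H$ in the second. Therefore
$$\|\mu_a-\mu_b\|_w=\|\nu_a-\nu_b\|_\theta\ge\|\nu_a-\nu_b\|=\|\mu_a-\mu_b\|_{w^0}\ge\|\mu_a-\mu_b\|.$$

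*Cost of the input partition.* Since $w_j^0c_j/n_j\le1$, Lemmas 10 and 11 give
$$\sum_jw_jc_j\le\sum_t\theta_t\le\sum_tu_t^2+\frac4q\Big(\sum_tu_t\Big)^2+h|H|=O\Big(1+\frac kq\Big)\sum_jc_j.$$
If $\mathcal F(\mathcal S_{in})>0$, then $\mathcal F_w(\mathcal S_{in})/\mathcal F(\mathcal S_{in})=\sum_jw_jc_j/\sum_jc_j$. If $\mathcal F(\mathcal S_{in})=0$, then $\mathcal F_w(\mathcal S_{in})=0$. In both cases Lemma 8 applies with $\beta=O(1+k/q)$. Since $1+k/q=(r+2)/q\le3r/q$, the stated factor follows.

*Running time.* Step 1 takes time $O(mn)$. Step 2, including the computation of a basis, takes time $O(nk^3)$. The remaining steps involve only $k$ points in at most $8k$ dimensions and take time $\mathrm{poly}(k)$. ∎

### 5.2 Proof of Theorem 2

If $r>C_0k$, use Lemma 6 with $\epsilon=\sqrt{C_0k/r}$, and note that $\sqrt{k/r}\le\sqrt{kr}/(r-k+2)$.

Suppose that $r\le C_0k$. In any dimension, a $k$-partition of cost $O(\mathcal F_{opt})$ can be computed in deterministic polynomial time [ANSW20]. Run Algorithm 1 on this partition. Since $r\le\sqrt{C_0}\sqrt{kr}$, Theorem 1 gives the claim. ∎

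### 5.3 Proof of Theorem 3

In the first two parts the dataset has $k+1$ points. A $k$-partition then merges exactly one pair, and its cost is half the squared distance of that pair. We write $\mathbf 1$ for the all-ones vector, and $\mathbf 1_i$ for the indicator vector of the $i$th block of coordinates.

**Part 1.** Take the points $0,e_1,\dots,e_{k-1},\eta\mathbf 1$ in $\mathbb R^{k-1}$, with $\eta>0$ small. Then $0<\mathcal F_{opt}\le\eta^2(k-1)/2$. Every selection of $k-2$ features omits some $j$. Merging $0$ with $e_j$ then has reduced cost $0$ and true cost $1/2$. Let $\eta\to0$.

**Part 2.** Let $q=r-k+2\le k-1$ and $n=r+1$. Divide the coordinates into $q$ blocks of sizes $L_1,\dots,L_q$, each at least $L=\lfloor n/q\rfloor\ge2$. In block $i$ consider the closed polygon with vertices
$$y_{i,t}=e_{i,1}+\dots+e_{i,t}-\frac t{L_i}\mathbf 1_i\qquad(0\le t\le L_i).$$
Here $y_{i,0}=y_{i,L_i}=0$, so the polygons have $1+\sum_i(L_i-1)=k$ distinct vertices. The dataset consists of these vertices and the point $z=\mathbf 1/(L\sqrt\gamma)$. Merging $0$ with $z$ shows that $\mathcal F_{opt}\le n/(2\gamma L^2)$.

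Every other pair has squared distance at least $1/2$. Within a polygon, the squared distance is $t(1-t/L_i)$ for some $1\le t\le L_i-1$. The remaining pairs consist of a nonzero vertex and a point orthogonal to it, since different polygons are orthogonal to each other and to $z$.

Let $w$ be a selection of $r$ features, and put $W=\sum_jw_j$. Some coordinate $(i,t)$ has weight zero, and so
$$\|y_{i,t}-y_{i,t-1}\|_w^2=\|e_{i,t}-\mathbf 1_i/L_i\|_w^2\le W/L^2=\gamma\|z\|_w^2.$$
If $\{0,z\}$ is a closest pair under $w$, then merging $y_{i,t}$ with $y_{i,t-1}$ is a $\gamma$-approximation. If it is not, merge a closest pair under $w$. Either way we obtain a $\gamma$-approximation of true cost at least $1/4$. Since $L\ge n/(2q)$, its ratio to $\mathcal F_{opt}$ is at least
$$\frac{\gamma L^2}{2n}\ge\frac{\gamma n}{8q^2}\ge\frac{\gamma k}{8q^2}.$$

**Part 3.** Let $g=\lfloor k/2\rfloor$ and $D=\lceil12r/g\rceil$. Since $r\ge g\ge k/3$, we have $D\le39r/k$. Use $g$ blocks of $D$ coordinates, with one further coordinate if $k$ is odd.

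*The dataset.* There are $k$ *anchors*: the vectors $\pm\mathbf 1_i$ and, if $k$ is odd, $\sqrt D$ times the last unit vector. Each anchor is repeated $T$ times, where $T$ is large. There are also $M=g2^D$ *light* points: for each block, all vectors with entries $\pm1$ on that block and $0$ elsewhere.

Let $\xi$ be a sum of $D$ independent uniform signs. Hölder's inequality gives
$$\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}/(\mathbb E\xi^4)^{1/2}\ge\sqrt{D/3}.$$
Assigning each light point to the nearer anchor of its block therefore shows that
$$\mathcal F_{opt}\le2M\big(D-2\sqrt{D/12}\big).\tag{7}$$

*An optimal partition of the reduced data.* Fix a selection $w$ of $r$ features. Suppose first that the reduced points occupy fewer than $k$ locations. Group them by location and split off fewer than $k$ singletons, obtaining a $k$-partition of reduced cost zero. Two anchors have the same location, so one cluster contains at least $T-k$ copies of each. Distinct anchors have squared distance at least $2D$, so the true cost is at least $(T-k)D$. For large $T$ this exceeds (7) by any desired factor.

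Now suppose there are at least $k$ locations. Then some optimal partition for $w$ keeps points with the same location together. To get one, assign each location to a nearest optimal center, and split off whole locations until there are $k$ clusters. If two anchors share a cluster of this partition, we conclude as before. So assume that each cluster contains all copies of exactly one anchor.

*Its true cost.* By Cauchy–Schwarz, a cluster with anchor $a$ and set $Y$ of light points has true cost
$$\sum_{x\in Y}\|x-a\|^2-\frac{\|\sum_{x\in Y}(x-a)\|^2}{T+|Y|}\ge\Big(1-\frac MT\Big)\sum_{x\in Y}\|x-a\|^2.$$
For a light point $x$ of block $i$ and the anchor $a$ of its cluster,
$$\|x-a\|^2=2D-2\sigma(x)\sum_jx_j,\qquad\sigma(x)\in\{-1,0,1\}.$$
The value $\sigma(x)$ depends only on the $s_i$ selected coordinates of block $i$. The other coordinates are independent of these and have mean zero. Hence the average of $\sigma(x)\sum_jx_j$ over the block is at most $\sqrt{s_i}$. By concavity,
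$$\frac1g\sum_i\sqrt{s_i}\le\sqrt{r/g}\le\sqrt{D/12}.$$
The true cost is thus at least $(1-M/T)\,2M(D-\sqrt{D/12})$. By (7), its ratio to $\mathcal F_{opt}$ is at least
$$\Big(1-\frac MT\Big)\Big(1+\frac1{\sqrt{12D}}\Big)\ge\Big(1-\frac MT\Big)\Big(1+\sqrt{\frac k{468\,r}}\Big).$$
Since $468<22^2$, a sufficiently large $T$, chosen independently of $w$, completes the proof. ∎

## 6 Related work

Provable feature selection for $k$-means began with the randomized algorithms of [BMD09, BZMD15], which obtain a factor $3+\epsilon$ from roughly $k\log k/\epsilon^2$ features. The closest results to ours are the deterministic ones of [BM13] and [CEM+15]. Both rest on spectral sparsification [BSS12]. Algorithm 1 uses that technique only to reach $4k$ features.

The sketches of [CEM+15] preserve the cost of every rank-$k$ projection. For such sketches, a lower bound of $\Omega(k/\epsilon^2)$ selected vectors, for $\epsilon=\Omega(k^{-1/2})$, is noted in [WWXZ26] as a consequence of [BSS12]. Part 3 of Theorem 3 holds under the weaker requirement that optimal partitions of the reduced data be good, and for all sufficiently small $\epsilon$, however small compared with $k$.

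Bondy's theorem [Bon72] says that $k-1$ coordinates suffice to tell $k$ distinct binary vectors apart. The proof of Theorem 1 gives a metric counterpart: $k-1$ weighted coordinates suffice to contract no distance among $k$ points, while any given nonnegative cost on the coordinates grows by a factor $O(k)$.

A threshold tree with $k$ leaves also reads at most $k-1$ features, and some such tree has cost $O(k\log\log k)\,\mathcal F_{opt}$ [GPSY23]. That result concerns one specially constructed partition. It does not control the partitions obtained by solving $k$-means on those features.

If the new features may be linear combinations of the old ones, then $O(\epsilon^{-2}\log(k/\epsilon))$ random combinations give a factor $1+\epsilon$ [MMR19]. Deterministic sketches of dimension $\epsilon^{-O(1)}\log k$ appear in [CSS23]. Theorem 3 shows that feature selection cannot reach such dimensions.
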